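# Short Proofs for L-SVRG and L-Katyusha with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Lyu, and Kolar (2023) give three convergence theorems for L-SVRG and L-Katyusha with a sampling distribution that may change at every iteration. We derive all three by short arguments from one textbook inequality, whose proof is included. For L-SVRG, a single one-step estimate gives both the linear rate and the rate without strong convexity. For L-Katyusha, we bound the Lyapunov function by a quadratic in the next iterate, and evaluate its expectation exactly. We keep the original Lyapunov functions and constants, and two of the theorems hold for a wider range of parameters. Two printed statements need a correction, one to a summation index and one to a stepsize condition. An example shows that both are false as printed.

## 1 Introduction

Consider the problem

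$$
\min_{x\in\mathbb R^d} F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

with convex, $L_i$-smooth components $f_i$ and a minimizer $x^\star$. L-SVRG and L-Katyusha (Kovalev et al., 2020) sample one component per step, and correct its gradient using a reference point that is refreshed at random. If index $i$ is drawn with probability $p_i^{IS}=L_i/(n\bar L)$, where $\bar L=\frac1n\sum_i L_i$, their rates are governed by $\bar L$ (Qian et al., 2021).

Zhao et al. (2023) allow an arbitrary sequence of distributions $\mathbf p^t$. Their main theorems say that the guarantees for $\mathbf p^{IS}$ survive, up to a weighted sum of the differences between the sampling variances of $\mathbf p^t$ and $\mathbf p^{IS}$. These differences may be negative, so a proof at full strength must reproduce their coefficients exactly.

**Contributions.** We give simpler proofs of Theorems 1–3 of Zhao et al. (2023), with the two necessary corrections described in Section 4. Each one-step estimate applies the same lower bound on $F$ once, with the tangent plane taken at the current iterate. For L-SVRG we evaluate this bound at the minimizer. The resulting inequality does not involve strong convexity, and it makes a separate analysis of the convex case unnecessary. For L-Katyusha we evaluate the bound at the reference point. The noise then enters only through the bias–variance identity, and Young's inequality is not needed.

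**Related work.** The closest proofs are those of Kovalev et al. (2020), who use four lemmas for L-SVRG and five for L-Katyusha under uniform sampling. Qian et al. (2021) cover fixed non-uniform sampling and composite objectives, with a separate Lyapunov function for the convex case. Zhao et al. (2023) adapt these arguments by adding and subtracting the variance of $\mathbf p^{IS}$. We use their decomposition and their weighted versions of the Lyapunov functions of Kovalev et al. The frameworks of Gorbunov et al. (2020) and Khaled et al. (2020) also cover L-SVRG. Fareed and Lodhi (2026) give a compact proof for uniform sampling and stepsize $1/(8L)$. Their potential contains the objective gap at the reference point, so it differs from the one in Theorem 1.

Our ingredients are known, and the simplification lies in how they are combined. The second-moment estimate for SVRG is due to Johnson and Zhang (2013). Its weighted form is due to Xiao and Zhang (2014), who also compare a stochastic step with a noise-free one. Absorbing gradient differences into the tangent gap at the minimizer comes from the analysis of SAGA (Defazio et al., 2014). Cancelling variance against the tangent gap at the reference point is the idea behind Katyusha (Allen-Zhu, 2017). Splitting a tangent plane over a convex combination appears in Tseng (2008) and Lan et al. (2019). Completing the square in a quadratic model is the basic step of estimate sequences (Nesterov, 2018; Kulunchakov and Mairal, 2020).

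**Notation.** Norms are Euclidean and $[n]=\{1,\dots,n\}$. Subtracting a constant from every $f_i$, we assume throughout that $F(x^\star)=0$. Thus $F(x)\ge0$ is the optimality gap. Put

$$
\ell_x(u):=F(x)+\langle\nabla F(x),u-x\rangle,\qquad
D(x,u):=\frac1n\sum_{i=1}^n\frac{\|\nabla f_i(x)-\nabla f_i(u)\|^2}{L_i}.
$$

**Organization of the paper.** Section 2 recalls the algorithms. Section 3 states the theorems and compares the proofs. Section 4 justifies the two corrections, and Section 5 concludes. Appendix A proves the theorems, and Appendix B proves the one lemma they use.

## 2 AS-LSVRG and AS-LKatyusha

At iteration $t$, both methods choose a distribution $\mathbf p^t$ on $[n]$ from the history, draw $i_t\sim\mathbf p^t$, and form

$$
g^t=\frac{\nabla f_{i_t}(x^t)-\nabla f_{i_t}(w^t)}{np^t_{i_t}}+\nabla F(w^t).
$$

They also flip an independent coin that shows heads with probability $\rho\in(0,1]$. Initial points are deterministic.

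**AS-LSVRG** starts from $x^0=w^0$ and sets $x^{t+1}=x^t-\eta g^t$. On heads $w^{t+1}=x^t$, and otherwise $w^{t+1}=w^t$.

**AS-LKatyusha** starts from $v^0=w^0=z^0$ and sets

$$
\begin{aligned}
x^t&=\theta_1z^t+\theta_2w^t+(1-\theta_1-\theta_2)v^t,\\
z^{t+1}&=\frac{1}{1+\eta\kappa}\Big(\eta\kappa x^t+z^t-\frac\eta Lg^t\Big),\\
v^{t+1}&=x^t+\theta_1(z^{t+1}-z^t).
\end{aligned}
$$

On heads $w^{t+1}=v^t$, and otherwise $w^{t+1}=w^t$.

The effective variance of a distribution, and the excess variance of $\mathbf p^t$, are

$$
V_e^t(\mathbf p):=\frac1{n^2}\sum_{i=1}^n\frac{\|\nabla f_i(x^t)-\nabla f_i(w^t)\|^2}{p_i},\qquad
\Delta^t:=V_e^t(\mathbf p^t)-V_e^t(\mathbf p^{IS}).
$$

A probability may vanish only if the corresponding numerator does, and that term is then omitted. The rule that produces $\mathbf p^t$ is arbitrary, provided $\mathbb E V_e^t(\mathbf p^t)<\infty$. By induction, this makes all iterates square integrable. The condition is automatic when $\mathbf p^t$ is a function of earlier indices and coins, as it is for the OSMD and AdaOSMD samplers used by Zhao et al.

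Let $\mathbb E_t$ denote expectation given everything that precedes the two draws of iteration $t$. Directly from the definitions,

$$
\mathbb E_tg^t=\nabla F(x^t),\qquad
\mathbb E_t\|g^t-\nabla F(x^t)\|^2=V_e^t(\mathbf p^t)-\|\nabla F(x^t)-\nabla F(w^t)\|^2, \tag{2}
$$

and

$$
V_e^t(\mathbf p^{IS})=\bar L\,D(x^t,w^t). \tag{3}
$$

## 3 Convergence analysis

**Assumption 1 (Convexity).** Every $f_i$ is convex and differentiable on $\mathbb R^d$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is Lipschitz with constant $L_i>0$.

**Assumption 3 (Strong convexity).** There is $\mu>0$ such that $F(u)\ge\ell_x(u)+\frac\mu2\|u-x\|^2$ for all $x,u$.

Zhao et al. also use a Lipschitz constant $L_F$ of $\nabla F$. We need it only when quoting their statements. Our theorems are numbered as theirs are.

### 3.1 Convergence analysis of AS-LSVRG

Let

$$
\mathcal D^t:=D(w^t,x^\star),\qquad \Phi^t:=\|x^t-x^\star\|^2+\frac{4\eta^2\bar L}{\rho}\mathcal D^t.
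$$

**Theorem 1.** *Under Assumptions 1–3, let $0<\eta\le1/(6\bar L)$ and $\alpha_1=\max\{1-\eta\mu,\,1-\rho/2\}$. For every $T\ge1$, AS-LSVRG satisfies*

$$
\mathbb E\Phi^T\le\alpha_1^T\Phi^0+\eta^2\sum_{t=0}^{T-1}\alpha_1^{T-1-t}\,\mathbb E\Delta^t.
$$

The proof is in Appendix A.1. The stepsize range contains the original range $\eta\le1/(6\bar L+L_F)$. Assumption 3 is used only through its consequence $F(x)\ge\frac\mu2\|x-x^\star\|^2$.

**Theorem 2.** *Under Assumptions 1 and 2, let $0<\eta\le1/(6\bar L)$. For every $T\ge1$, the average $\hat x^T=\frac1T\sum_{t=1}^Tx^t$ of the AS-LSVRG iterates satisfies*

$$
\mathbb EF(\hat x^T)\le\frac4TF(x^0)+\frac5T\left\{\frac{\|x^0-x^\star\|^2}{2\eta}+\frac{12\eta\bar L(1-\rho)}{5\rho}F(w^0)\right\}+\frac{3\eta}T\sum_{t=0}^T\mathbb E\Delta^t.
$$

Appendix A.2 deduces this from the same one-step inequality as Theorem 1.

### 3.2 Convergence analysis of AS-LKatyusha

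Let $\Psi^t:=\mathcal Z^t+\mathcal V^t+\mathcal W^t$, where

$$
\mathcal Z^t:=\frac{L(1+\eta\kappa)}{2\eta}\|z^t-x^\star\|^2,\qquad
\mathcal V^t:=\frac{F(v^t)}{\theta_1},\qquad
\mathcal W^t:=\frac{\theta_2(1+\theta_1)}{\rho\theta_1}F(w^t).
$$

**Theorem 3.** *Under Assumptions 1–3, let $0<\theta_1\le\theta_2=1/2$ and $\kappa=\mu/L$, where $L,\eta>0$ satisfy $L/\eta\ge3\theta_1\bar L$. Put*

$$
\alpha_2=\max\left\{\frac1{1+\eta\kappa},\ 1-\frac{\theta_1}2,\ 1-\frac{\rho\theta_1}{1+\theta_1}\right\}.
$$

*For every $T\ge1$, AS-LKatyusha satisfies*

$$
\mathbb E\Psi^T\le\alpha_2^T\Psi^0+\frac1{4\bar L\theta_1}\sum_{t=0}^{T-1}\alpha_2^{T-1-t}\,\mathbb E\Delta^t.
$$

The proof is in Appendix A.3. The original theorem is the case $L=\bar L$ and $\eta=\theta_2/((1+\theta_2)\theta_1)=1/(3\theta_1)$.

### 3.3 Benefits of the new proofs

For L-SVRG, Kovalev et al. (2020) and Zhao et al. (2023) convert $D(x^t,x^\star)$ into an objective gap twice: once in the second moment, and once in a lemma on $\mathcal D^{t+1}$. At the largest allowed stepsize, these conversions use up the whole decrease $2\eta F(x^t)$. We make neither conversion. The recursion for $\mathcal D^{t+1}$ stays an identity, all multiples of $D(x^t,x^\star)$ are absorbed at once, and the decrease $2\eta F(x^t)$ is kept.

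For Theorem 1 alone this saving is modest, since the known proofs are already short. Its main effect is that Theorem 2 becomes a corollary. The second Lyapunov function, the descent estimate for $F(x^{t+1})$, and the tuned Young inequality in the earlier proof all disappear.

For L-Katyusha, the same two papers split $\langle\nabla F(x^t),x^\star-x^t\rangle$ into four inner products. Two of them pair $g^t$ with the random point $z^{t+1}$, and each of these needs a lemma: a three-point inequality for the noisy step, and a descent inequality with a tuned Young parameter. Neither inner product occurs in our proof. We take the mean of one quadratic and complete the square in a second, deterministic one.

## 4 Synthetic example

Theorems 1 and 2 each correct the printed statement in one place. One family of problems shows that corrections are required.

Let $d=n\ge2$ and $f_i(x)=\frac n2x_i^2$. Then $F(x)=\frac12\|x\|^2$, $\mu=L_F=1$, $\bar L=n$, and $\mathbf p^{IS}$ is uniform. Run AS-LSVRG from the first basis vector $e_1$ with $\rho=1$. Take $\mathbf p^0$ and $\mathbf p^2$ uniform, and write $q=p^1_1$. The first step is exact, so $x^1=(1-\eta)e_1$ and $w^1=e_1$. By (2),

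$$
\Delta^0=\Delta^2=0,\qquad \Delta^1=\eta^2(1/q-n),\qquad \mathbb E\|x^2-\mathbb Ex^2\|^2=\eta^4(1/q-1).
$$

**The index in Theorem 1.** The printed error term is $\eta^2\sum_{t=0}^T\alpha_1^{T-t}\mathbb E\Delta^t$. For $T=2$ this would give

$$
\eta^4(1/q-1)\le\mathbb E\Phi^2\le\alpha_1^2\Phi^0+\alpha_1\eta^4(1/q-n).
$$

Since $\alpha_1<1$, this fails as $q\to0$. Unrolling the one-step recursion of Zhao et al. gives the sum stated in our Theorem 1.

**The stepsize in Theorem 2.** The printed condition is $\eta\le1/(6L_F)$. Take $\eta=1/6$, $q=1/n$, and $T=2$. The claimed bound equals $17/2$, whereas $\mathbb EF(\hat x^2)\ge(n-1)/(8\cdot6^4)$, which exceeds $9$ for $n=10^5$. The original proof uses $\frac{24}5\eta\bar L\le\frac45$, which is exactly our condition $\eta\le1/(6\bar L)$.

## 5 Conclusion and future directions

The three guarantees follow from one tangent-plane inequality and the first two moments of $g^t$. Our argument for L-Katyusha relies on $z^{t+1}$ being affine in $g^t$. It would be useful to have an equally direct argument for proximal variants, where this property fails.

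## A Proof of Main Theorems

Within one iteration we write $x,w,v,z$ for $x^t,w^t,v^t,z^t$. The only auxiliary result is Lemma 1 of Appendix B, which states that $\frac12D(x,u)\le F(u)-\ell_x(u)\le\frac{\bar L}2\|u-x\|^2$ for any two points $x,u$.

### A.1 Proof of Theorem 1

Draw an auxiliary index $j\sim\mathbf p^{IS}$ and put $\xi(u)=\frac{\bar L}{L_j}\big(\nabla f_j(u)-\nabla f_j(x^\star)\big)$. This vector has mean $\nabla F(u)$ and second moment $\bar LD(u,x^\star)$. The estimator built with $\mathbf p^{IS}$ is $\xi(x)-\big(\xi(w)-\nabla F(w)\big)$. By (2), replacing $\mathbf p^{IS}$ with $\mathbf p^t$ adds exactly $\Delta^t$ to its second moment. Since $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and centering does not increase a second moment,

$$
\mathbb E_t\|g^t\|^2\le\Delta^t+2\bar LD(x,x^\star)+2\bar L\mathcal D^t. \tag{4}
$$

Expanding the square and averaging over the coin gives the identity

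$$
\mathbb E_t\Phi^{t+1}-\Phi^t=2\eta\langle\nabla F(x),x^\star-x\rangle+\eta^2\,\mathbb E_t\|g^t\|^2+4\eta^2\bar L\big(D(x,x^\star)-\mathcal D^t\big).
$$

By Lemma 1 with $u=x^\star$, the inner product is at most $-F(x)-\frac12D(x,x^\star)$. After inserting (4), the total coefficient of $D(x,x^\star)$ is $6\eta^2\bar L-\eta\le0$. Hence, under Assumptions 1 and 2 alone,

$$
\mathbb E_t\Phi^{t+1}\le\Phi^t-2\eta F(x^t)-2\eta^2\bar L\mathcal D^t+\eta^2\Delta^t. \tag{5}
$$

Assumption 3 gives $2F(x^t)\ge\mu\|x^t-x^\star\|^2$. The two subtracted terms are therefore at least $\eta\mu$ and $\rho/2$ times the two summands of $\Phi^t$, respectively. Thus $\mathbb E_t\Phi^{t+1}\le\alpha_1\Phi^t+\eta^2\Delta^t$. Take expectations and iterate. ∎

### A.2 Proof of Theorem 2

Summing (5) already gives a bound of the required form. Because $\Delta^t$ may be negative, we first adjust its coefficient to match the statement.

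Lemma 1 with the tangent plane at $x^\star$ gives $D(u,x^\star)\le2F(u)$. The right side of (4) is nonnegative, so $-2\bar L\mathcal D^t\le\Delta^t+4\bar LF(x^t)$. Substituting this in (5) and using $4\eta\bar L\le\frac23$ yields

$$
\mathbb E_t\Phi^{t+1}\le\Phi^t-\tfrac43\eta F(x^t)+2\eta^2\Delta^t.
$$

Take expectations, sum over $t=0,\dots,T$, and multiply by $3/(2\eta)$. Since $F$ is convex and nonnegative and $\Phi^{T+1}\ge0$,

$$
T\,\mathbb EF(\hat x^T)\le2\sum_{t=0}^T\mathbb EF(x^t)\le\frac{3\Phi^0}{2\eta}+3\eta\sum_{t=0}^T\mathbb E\Delta^t.
$$

Finally, $\mathcal D^0\le2F(w^0)$, $w^0=x^0$, and $12\eta\bar L\le2$ give

$$
\frac{3\Phi^0}{2\eta}\le\frac{3\|x^0-x^\star\|^2}{2\eta}+\frac{12\eta\bar L(1-\rho)}\rho F(w^0)+2F(x^0).
$$

After division by $T$, each term is at most its counterpart in the theorem. ∎

### A.3 Proof of Theorem 3

Write $\theta=\theta_1$, $\ell=\ell_x$, $A=L/\eta$, and $M=A+\mu$. Then $M\ge A\ge3\theta\bar L$ and $\mathcal Z^t=\frac M2\|z-x^\star\|^2$. The updates read

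$$
z^{t+1}=\frac{Az+\mu x-g^t}M,\qquad v^{t+1}=\theta z^{t+1}+\tfrac12w+\big(\tfrac12-\theta\big)v.
$$

*A quadratic upper bound.* Lemma 1 gives $F(v^{t+1})\le\ell(v^{t+1})+\frac{\theta^2\bar L}2\|z^{t+1}-z\|^2$. Expand the affine function $\ell$ over the convex combination above. We have $\ell(v)\le F(v)$ by convexity, and $\ell(w)\le F(w)-V_e^t(\mathbf p^{IS})/(2\bar L)$ by Lemma 1 and (3). Dividing by $\theta$ and adding $\mathcal Z^{t+1}$, we obtain

$$
\mathcal Z^{t+1}+\mathcal V^{t+1}\le R(z^{t+1})+\big(\tfrac12-\theta\big)\mathcal V^t+\frac{F(w)}{2\theta}-\frac{V_e^t(\mathbf p^{IS})}{4\theta\bar L}, \tag{6}
$$

where $R(u):=\ell(u)+\frac{\theta\bar L}2\|u-z\|^2+\frac M2\|u-x^\star\|^2$.

*Its expectation.* Let $\bar z=\mathbb E_tz^{t+1}=(Az+\mu x-\nabla F(x))/M$. The quadratic $R$ has Hessian $(M+\theta\bar L)I$. The bias–variance identity and (2) give

$$
\mathbb E_tR(z^{t+1})=R(\bar z)+\frac{M+\theta\bar L}{2M^2}\,\mathbb E_t\|g^t-\nabla F(x)\|^2\le R(\bar z)+\frac{V_e^t(\mathbf p^t)}{4\theta\bar L}, \tag{7}
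$$

because $M\ge3\theta\bar L$ and $\frac16+\frac1{18}<\frac14$.

*Its value at the mean.* The quadratic $Q(u):=\ell(u)+\frac\mu2\|u-x\|^2+\frac A2\|u-z\|^2$ has gradient $M(u-\bar z)$. Using $\theta\bar L\le A$, completing the square, and applying Assumption 3, we get

$$
R(\bar z)\le Q(\bar z)+\frac M2\|\bar z-x^\star\|^2=Q(x^\star)\le\frac A2\|z-x^\star\|^2=\frac{\mathcal Z^t}{1+\eta\kappa}. \tag{8}
$$

By definition, $\frac{F(w)}{2\theta}=\frac\rho{1+\theta}\mathcal W^t$, and the coin gives $\mathbb E_t\mathcal W^{t+1}=(1-\rho)\mathcal W^t+\frac{1+\theta}2\mathcal V^t$. Combining these identities with (6)–(8),

$$
\mathbb E_t\Psi^{t+1}\le\frac{\mathcal Z^t}{1+\eta\kappa}+\Big(1-\frac\theta2\Big)\mathcal V^t+\Big(1-\frac{\rho\theta}{1+\theta}\Big)\mathcal W^t+\frac{\Delta^t}{4\theta\bar L}\le\alpha_2\Psi^t+\frac{\Delta^t}{4\theta\bar L}.
$$

Take expectations and iterate. ∎

## B Useful Lemma

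The following is the finite-sum form of a standard fact (Nesterov, 2018, Theorem 2.1.5).

**Lemma 1.** *Under Assumptions 1 and 2, for all $x,u\in\mathbb R^d$,*

$$
\tfrac12D(x,u)\le F(u)-\ell_x(u)\le\tfrac{\bar L}2\|u-x\|^2.
$$

*Proof.* The function $\phi_i(y)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$ is nonnegative by convexity. Its gradient $\nabla f_i(y)-\nabla f_i(x)$ is $L_i$-Lipschitz, so integration along a segment gives

$$
0\le\phi_i(y+s)\le\phi_i(y)+\langle\nabla\phi_i(y),s\rangle+\tfrac{L_i}2\|s\|^2.
$$

The choices $(y,s)=(u,-\nabla\phi_i(u)/L_i)$ and $(y,s)=(x,u-x)$ yield, respectively, the two sides of

$$
\frac{\|\nabla f_i(u)-\nabla f_i(x)\|^2}{2L_i}\le\phi_i(u)\le\frac{L_i}2\|u-x\|^2.
$$

Average over $i$. ∎
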